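# The Exact Round Exponent of Byzantine Edge Learning With the Reduce Filter and Noiseless Workers

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the three-level learning algorithm CRACAU, each edge server applies the Reduce filter: it drops the $f$ longest of $m$ gradients and adds the rest. The cloud then merely sums the results. This article asks how many more Byzantine workers a cleverer cloud could tolerate, and at what price. We consider a fixed number $n\ge2$ of smooth convex costs on $\mathbb R^d$ that share a minimizer and have a strongly convex average, with condition number $\kappa\ge2$. Fault-free workers return exact gradients, and $r=f/m$. If $r<1/(2+\sqrt\kappa)$, summation already converges linearly. If $r>1/3$, no cloud rule succeeds. For $1/(2+\sqrt\kappa)\le r<1/3$, the best randomized, computationally unbounded cloud rule reaches a fixed accuracy in**

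$$\left[\frac{(1-1/\kappa)(1-2r)^2}{(1-r)(1-3r)}\right]^{d/2}e^{o(d)}$$

**rounds. We prove both the upper and the lower bound.**

***Index Terms*—Byzantine fault tolerance, edge computing, federated learning, relative gradient error, round complexity.**

## I. Introduction

Industrial learning systems are often built in three levels. Mobile devices compute gradients on data gathered at their location, edge servers combine the gradients of nearby devices, and a cloud server maintains the model. Du *et al.* [1] designed CRACAU for such systems when a fraction $r$ of the devices at each edge server is Byzantine. Their sufficient condition for convergence is $r<1/(4.12\kappa)$, where $\kappa$ is the condition number.

*The idle cloud:* CRACAU uses a cheap filter because edge servers are weak. The cloud is the strongest machine in the system, yet it only adds $n$ vectors. It could also compare locations, remember the past, or broadcast parameters purely as probes. Our question is: *if the edge stays as it is, which fault fractions can the cloud overcome, and in how many rounds?*

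*Location-based data:* In [1], the cost at every location is strongly convex. The question is then degenerate, because the cloud can listen to one edge server and ignore the others. We require strong convexity only of the average cost, so that no location need determine the model alone.

*Contributions:* For $n\ge2$ smooth convex costs with a common minimizer and $\kappa\ge2$, we prove the following.

1) With exact fault-free gradients, CRACAU converges linearly for $r<1/(2+\sqrt\kappa)$. Under the noise bound of [1], the same holds once $m$ is large.
2) With exact gradients and $1/(2+\sqrt\kappa)\le r<1/3$, we find the exact exponential growth rate in $d$ of the optimal randomized round complexity. This is the main result. The rate is positive above the threshold, so no cloud rule with subexponentially many rounds has a higher threshold than summation.
3) If gradient noise is bounded only direction by direction and the faulty set can change, an exponential barrier applies to every edge filter.

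For $\kappa=100$, the condition of [1] allows $0.24\%$ faults, while our threshold is $8.3\%$. At $25\%$ faults, the optimal number of rounds grows like $(1.148\ldots)^d$.

Section II reviews the literature, and Section III sets up the model. Sections IV and V describe and analyze our cloud rule. Section VI gives the matching attack, and Section VII lists open problems.

**TABLE I. Guarantees in terms of the fault fraction (settings differ)**

| Work | Setting | Fault fraction | Optimal round exponent |
|---|---|---|---|
| CGE [3] | One server, i.i.d. data | $r<1/(2+\kappa)$ | |
| Robust descent [4] | One server, heterogeneous data | $r=O(1/\kappa)$ | |
| CRACAU [1] | Three levels, each cost strongly convex | $r<1/(4.12\kappa)$ | |
| This article | Three levels, average strongly convex, exact gradients | every $r<1/3$ | ✓ |

## II. State of the Art

### A. Byzantine-Tolerant Learning

Reduce coincides with the comparative gradient elimination (CGE) filter of [3], which belongs to a line of work on norm-based filters [2]. Allouah *et al.* [4] obtain the breakdown point $1/(2+B^2)$ under $(G,B)$-gradient dissimilarity, and derive $B^2=2\kappa-1$ for smooth convex costs. Their impossibility proof uses indistinguishable instances. Below $r=1/3$, our obstruction is of another kind: the minimizer can be identified, but doing so takes exponentially many rounds.

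### B. Optimization With Inexact Oracles

Reduce turns faults into a relative gradient error. For a *single* strongly convex cost, any relative error below one permits dimension-free linear convergence [5]. Recent lower bounds concern the dependence of that rate on $\kappa$ [6]. For sums, averaging biased gradients can diverge [7]. The usual remedy, error feedback, needs a sender that knows its own error. Lou *et al.* [8] analyze one projection algorithm under angle errors. We know of no earlier exact exponent, over all algorithms, for sums with componentwise relative errors.

Optimization from erroneous function values is studied in [9]–[11]. Our attack borrows the idea of a hidden random direction from [10], [11]. Our upper bound combines minimax duality with information gain, a method from the bandit literature [12]–[14]. The new ingredient is a volume argument that loses nothing in the exponent. The outer loop follows the pattern of Gilbert's algorithm [15].

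## III. Preliminaries

### A. Edge Servers and Faults

Edge server $j\in\{1,\dots,n\}$ has a cost $Q_j$ on $\mathbb R^d$, and $Q=\frac1n\sum_jQ_j$. In round $t$, the cloud broadcasts $\theta^t$. Each edge server collects $m$ vectors, at most $f$ of them from Byzantine workers, where $1\le f<m/2$. It discards exactly $f$ vectors of largest norm, breaking ties arbitrarily, and sends the sum of the others. We write $\hat g_j$ for this sum divided by $m-2f$.

### B. Cloud Rules

A *cloud rule* chooses each $\theta^t$, and finally an output $\hat\theta$, from the past messages and private random coins. It knows the constants in Table II and has unlimited computation. The costs are fixed before the run. The adversary knows the costs, the rule, and all messages so far, including $\theta^t$, but not the coins.

**TABLE II. Notation**

| Symbol | Meaning |
|---|---|
| $n,\ m,\ f$ | edge servers; workers and faults per edge server |
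| $r=f/m$ | fault fraction |
| $\alpha=f/(m-2f)$ | relative error of Reduce |
| $C=(1-\alpha^2)^{-1/2}$ | distance distortion, for $\alpha<1$ |
| $L,\ \mu,\ \kappa=L/\mu$ | smoothness of each $Q_j$, strong convexity of $Q$, condition number |

## IV. Proposed Cloud Rule: PACE

### A. PACE: Description

PACE (project–average–climb–exit) keeps one near-minimizer $x_j$ of each $Q_j$ and pulls these points together. It uses two subroutines.

1) *Project:* Given $y$, find a near-minimizer of $Q_j$ at most about $C$ times farther from $y$ than necessary. Its number of rounds does not depend on $d$.
2) *Climb:* Call Project many times to find a near-minimizer of $Q_j$ that lies beyond $x_j$ in a prescribed direction.

The constants $J$, $\Phi_{\min}$ and $c_1$ are set in Section V-C.

```
Algorithm 1: PACE (steps at the cloud server)
  x_j <- Project_j(0) for every j
  repeat J times:
      xbar <- mean of the x_j
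      Phi  <- mean of |x_j - xbar|^2
      if Phi < Phi_min: exit and output xbar
      for every j with |xbar - x_j| >= c_1:
          run Climb_j from x_j in the direction of xbar
          if it succeeds with a point p:
              x_j <- point of the segment [x_j, p] nearest to xbar
  output xbar
```

### B. Properties

*1) Unchanged edge:* Workers and edge servers run CRACAU without modification.

*2) Certified exit:* Whenever the exit test fires, the output has the required accuracy (Lemma 5).

*3) Generality:* The proof of Theorem 1 uses Reduce only through Lemma 1. Parts (a) and (b) therefore also hold for abstract oracles that return each $\nabla Q_j$ with adversarial relative error $\alpha<1$, with the threshold at $\alpha=1/\sqrt\kappa$.

### C. Discussion

PACE determines a round complexity and is not meant for deployment. Climb is obtained from the minimax theorem, and we do not bound its computation.

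With exact gradients, a majority vote at the edge would remove all errors. Theorem 1 is thus a statement about Reduce. Section VI-B treats arbitrary filters under noise.

## V. Convergence Proof

### A. Assumptions and Main Theorem

*Assumption 1:* Each $Q_j$ is convex with an $L$-Lipschitz gradient.

*Assumption 2:* The average $Q$ is $\mu$-strongly convex.

*Assumption 3:* Some $\theta^*$ with $\|\theta^*\|\le1$ minimizes every $Q_j$.

*Assumption 4:* Fault-free workers at edge server $j$ send $\nabla Q_j(\theta^t)$.

Let $T(d)$ be the least number of rounds in which some cloud rule achieves $\|\hat\theta-\theta^*\|\le\varepsilon$ with probability at least $2/3$, for all such costs and all adversaries.

**Theorem 1:** Fix $n\ge2$, $\kappa\ge2$, $\varepsilon\in(0,1)$, $m$ and $f$. Under Assumptions 1–4:

(a) If $r<1/(2+\sqrt\kappa)$, then $T(d)$ is bounded, and CRACAU achieves a bound independent of $d$.

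(b) If $1/(2+\sqrt\kappa)\le r<1/3$, then
$$\lim_{d\to\infty}T(d)^{1/d}=\rho_*:=\sqrt{\frac{1-1/\kappa}{1-\alpha^2}}.$$

(c) If $r>1/3$, then $T(d)=\infty$.

The three ranges are $\alpha<1/\sqrt\kappa$, $1/\sqrt\kappa\le\alpha<1$ and $\alpha>1$. We normalize $L=1$ and $Q_j(\theta^*)=0$. Smoothness then gives
$$\|\nabla Q_j\|^2\le2Q_j.\tag{1}$$

### B. Convergence of CRACAU

In this subsection we also allow noise. Let $g=\nabla Q_j(\theta^t)$. Fault-free workers send $g+\xi_i$. Given the past and the faulty set, the $\xi_i$ are independent and centered, with $\mathbb E\|\xi_i\|^2\le\sigma^2\|g\|^2$. Put
$$\alpha_\sigma=\alpha+\frac{\sigma\sqrt m\,(1+2\sqrt f)}{m-2f}.$$

**Lemma 1:** We have $\mathbb E\|\hat g_j-g\|^2\le\alpha_\sigma^2\|g\|^2$. If $\sigma=0$, then $\|\hat g_j-g\|\le\alpha\|g\|$ always, and the adversary can force any $\hat g_j$ with $\|\hat g_j-g\|<\alpha\|g\|$.

*Proof:* Fix a set $\mathcal H$ of $m-f$ fault-free workers, and let $\mathcal D\subseteq\mathcal H$ be those discarded. Exactly $|\mathcal D|\le f$ vectors from outside $\mathcal H$ survive, and none is longer than any vector from $\mathcal D$. Hence
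$$(m-2f)\|\hat g_j-g\|\le f\|g\|+\Big\|\sum_{\mathcal H}\xi_i\Big\|+2\sum_{\mathcal D}\|\xi_i\|.$$
The last sum is at most $(f\sum_{\mathcal H}\|\xi_i\|^2)^{1/2}$. Both bounds follow, the first by Minkowski's inequality.

To force $\hat g_j=v$, all $f$ faulty workers send $(v-g)/\alpha$. This vector is shorter than $g$, so the filter discards $f$ copies of $g$. ∎

**Proposition 1:** Under Assumptions 1–3 and this noise model, CRACAU with step size $1/(n(m-2f))$ satisfies
$$\mathbb E\,Q(\theta^t)\le(1-1/\kappa+\alpha_\sigma^2)^t\,Q(\theta^0).$$

*Proof:* We use the standard inexact descent argument. The update is $\theta^{t+1}=\theta^t-\hat g$, where $\hat g=\frac1n\sum_j\hat g_j$. By smoothness,
$$Q(\theta^{t+1})\le Q(\theta^t)-\tfrac12\|\nabla Q(\theta^t)\|^2+\tfrac12\|\hat g-\nabla Q(\theta^t)\|^2.$$
Strong convexity gives $\frac12\|\nabla Q\|^2\ge Q/\kappa$. By Lemma 1 and (1), the last term has conditional mean at most $\alpha_\sigma^2Q(\theta^t)$. ∎

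Taking $\sigma=0$ and $\theta^0=0$ proves Theorem 1(a). Under the bound $\sigma^2<1/m$ of [1], linear convergence follows whenever $(\sqrt f+1)^2\sqrt\kappa\le m-2f$. For fixed $r<1/(2+\sqrt\kappa)$, this holds for all large $m$.

### C. Convergence Analysis of PACE

Now let $\sigma=0$ and $1/\sqrt\kappa\le\alpha<1$. Write $K_j(\zeta)=\{Q_j\le\zeta\}$. Parts A and B build the two subroutines, and Part C treats the outer loop.

***Part A: Project.***

**Lemma 2:** For $D\ge1$, $\delta\in(0,1]$ and $\zeta>0$, there are $\zeta'\in(0,\zeta]$ and $N$, independent of $d$ and of the costs, with the following property. Given $y$ with $\|y-\theta^*\|\le D$, the cloud can find in $N$ rounds a point $p\in K_j(\zeta)$ with
$$\|p-y\|\le C\operatorname{dist}(y,K_j(\zeta'))+\delta.$$

*Proof:* Put
$$\nu=\frac{(1-\alpha)\zeta}{(1+C)D+1},\qquad\zeta'=\min\{\zeta,\nu^2/8\},\qquad c=\frac{\delta}{6C^2(CD+1)}.$$
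Let $N_0=\lceil4D^2/(\gamma c\nu)\rceil+1$, where $\gamma\le c\nu/4$ is so small that $\gamma(1+\sqrt{N_0})\le\delta/3$.

For $R=\delta/3,2\delta/3,\dots$ in turn, start from $x=y$ and perform $N_0$ steps as follows.

1) Broadcast $x$ and receive $\hat g=\hat g_j$. If $\|\hat g\|\le\nu$, return $x$.
2) If $\|x-y\|\ge R$ and $\langle\hat g,x-y\rangle<0$, let $v$ be the component of $\hat g$ orthogonal to $x-y$. Otherwise, let $v=\hat g$.
3) Replace $x$ by $x-\gamma v/\|\hat g\|$.

When $\|x-y\|\ge R$, a step raises $\|x-y\|^2$ by at most $\gamma^2$. Hence $\|x-y\|\le R+\delta/3$ throughout.

Let $\Delta=\operatorname{dist}(y,K_j(\zeta'))\le D$, and let $R$ now be the first radius that is at least $C\Delta+\delta/3$. A point $p$ returned at this radius or earlier has $\|p-y\|\le C\Delta+\delta$ and $Q_j(p)\le\|\nabla Q_j(p)\|\,\|p-\theta^*\|\le\zeta$. It remains to show that the run with radius $R$ returns.

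Consider a step that does not return, and let $g=\nabla Q_j(x)$. Then $\|g\|\ge\|\hat g\|/2>\nu/2$, so $Q_j(x)\ge\zeta'$ by (1). Convexity, applied at the point of $K_j(\zeta')$ nearest to $y$, gives $\langle g,x-y\rangle\ge-\Delta\|g\|$.

Suppose that $v\ne\hat g$, and let $g_1$ and $\hat g_1<0$ be the components of $g$ and $\hat g$ along $x-y$. If $g_1\ge0$, then $g_1^2\le(\hat g_1-g_1)^2$. If $g_1<0$, then $g_1^2\le\Delta^2\|g\|^2/R^2$. In both cases,
$$2\langle g,v\rangle\ge\|g\|^2-\|\hat g-g\|^2-g_1^2+(\hat g_1-g_1)^2\ge\Big(\frac1{C^2}-\frac{\Delta^2}{R^2}\Big)\|g\|^2\ge2c\|g\|^2.$$
If $v=\hat g$, the same conclusion follows from $2\langle g,\hat g\rangle\ge\|g\|^2-\|\hat g-g\|^2$.

Each step thus lowers $Q_j$ by at least $\gamma c\nu/4-\gamma^2/2\ge\gamma c\nu/8$. Since $Q_j(y)\le D^2/2$, this cannot happen $N_0$ times. ∎

***Part B: Climb.*** Fix $\beta\in(0,\alpha)$ and define
$$b=\frac{\sqrt{1-\beta^2}}\beta,\quad\omega=\frac\beta{\sqrt{\alpha^2-\beta^2}},\quad\Gamma=C\sqrt{1+\omega^2},\quad\rho=C\sqrt{1-\beta^2}>1.$$
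The exact exponent comes from the following inequality.

**Lemma 3:** There is a constant $B=B(\alpha,\beta)$ with the following property. If $\|w\|\le b$, $s\ge0$ and $\|x+sw\|>\rho\|x\|$, then some $s'\in[0,s+B\|x\|]$ and $h\in[0,B\|x\|]$ satisfy
$$\Gamma\sqrt{\|x+(s-s')w\|^2+h^2}-\omega(s'+h)\le\rho\|x\|.\tag{2}$$

*Proof:* Adding a coordinate to $w$ can only increase each $\|x+tw\|$, so we may assume $\|w\|=b$. Write $x=x_0+tw$ with $x_0\perp w$, and put $\xi=\|x_0\|$ and $\tau=t+s$. With $A=C/\sqrt{1-\beta^2}$ and $\omega'=\omega/\sqrt{1-\beta^2}$, direct calculation gives
$$\Gamma^2-\omega'^2=A^2,\qquad\omega\sqrt{\rho^2-1}=\beta^2Ab.$$
The hypothesis implies $|\tau|>|t|$, so $\tau>0$. It also implies $\xi^2+\tau^2b^2>\rho^2\xi^2$, so $\omega\tau>\beta^2A\xi$.

Take $\ell=\xi\omega'/A$, $s'=\tau+\ell\beta/b$ and $h=\ell\sqrt{1-\beta^2}$. Since $|t|\le\|x\|/b$, these lie in the stated ranges for a suitable $B$. The left side of (2) equals
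$$\Gamma\sqrt{\xi^2+\ell^2}-\omega'\ell-\omega\tau=A\xi-\omega\tau\le(1-\beta^2)A\xi=\rho\xi\le\rho\|x\|.\qquad∎$$

**Lemma 4:** Let $\eta\in(0,1)$ and $G=(\rho+\eta)(1+\eta)$. There are $M$, $D$, $\Lambda$ and $\delta\in(0,1]$, depending only on $\alpha,\beta,\eta$, such that the following holds for every $d\ge2$ and every known unit vector $e\in\mathbb R^d$.

An *environment* consists of:

- convex sets $K^0\subseteq\dots\subseteq K^M$ and a point $\theta$, with $0,\theta\in K^0$ and $\langle\theta,e\rangle\ge\max\{\beta\|\theta\|,\Lambda\}$;
- an adaptive rule that answers each query $(y,k)$, where $\|y\|\le D$ and $1\le k\le M$, with some $p\in K^k$ satisfying $\|p-y\|\le C\operatorname{dist}(y,K^{k-1})+\delta$.

Some randomized strategy makes $O(dG^d)$ queries and, in every environment, receives an answer with $\langle p,e\rangle>\delta/2$ with probability at least $1/2$.

We call $\langle p,e\rangle$ the *height* of $p$, and an answer of height above $\delta/2$ a *success*.

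The proof takes the positions where the cloud already expects good answers and slides them toward $\theta$. While the answers behave as predicted, these positions stay inside a set only about $\rho^d$ times larger. The answers must eventually deviate, because the sets $K^k$ rise toward $\theta$, and the deviation carries information about $\theta$.

*Proof: Step 1 (a finite game).* Put $\bar s=\lceil1/\omega+2C+2\rceil$, $H=\lceil\bar s+4B+1\rceil$ and $R_k=1+kb\bar s$. Choose $M$ with $R_M\le(1+\eta)^M$, and let $D=R_M+H$. Since $0\in K^0$, all answers have norm at most $D'=(1+C)D+1$.

Let $\delta\le1/\omega$ be the reciprocal of a sufficiently large integer, and let $\Lambda=HD'/\delta$. The constants in $O(\delta)$ terms depend only on $\alpha,\beta,\eta$.

We allow only queries $(z^\circ+te,k)$, where $z^\circ$ lies in a finite $\delta$-net of the radius-$R_M$ ball of $e^\perp$ and $t\in\delta\mathbb Z\cap[-H,H]$. The level-$k$ *column* over $z$ consists of the $2H/\delta+1$ queries at level $k$ whose $z^\circ$ is the net point nearest to $z$. The strategy records only an observation $Y$, consisting of a success flag and the answer rounded to a finite $(\delta/4)$-net of the radius-$D'$ ball.

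For a fixed horizon there are finitely many deterministic strategies, and so finitely many success patterns of deterministic environments. By von Neumann's minimax theorem, it suffices to succeed with probability $1/2$ against any known, finitely supported prior on deterministic environments.

Write $\theta=\langle\theta,e\rangle(e+w^\circ)$, so that $w^\circ\perp e$ and $\|w^\circ\|\le b$. Let $W$ be $w^\circ$ rounded to a $\delta$-net of the radius-$b$ ball of $e^\perp$. We choose the net so that the entropy of $W$ is at most $d\log(1+2b/\delta)$.

*Step 2 (lifts).* Fix a history and work with the posterior. Let $p_q$ be the answer that query $q$ would receive if it were asked next. All the $p_q$ are functions of the environment, so they are jointly defined.

The *lift* of a random vector $p$ is
$$P=\big(\mathbb Ep,\ (\mathbb E\|p-\mathbb Ep\|^2)^{1/2}\big)\in\mathbb R^{d+1}.$$
Identifying $\mathbb R^d$ with $\mathbb R^d\times\{0\}$, we have
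$$\mathbb E\|y-\lambda p\|^2=\|y-\lambda P\|^2\qquad(y\in\mathbb R^d,\ \lambda\ge0).\tag{3}$$
The distance between two lifts is at most the $L^2$ distance between the vectors, under any coupling.

Let $P(q)$ be the lift of $p_q$, and let $P_w(q)$ be its lift given $W=w$. Call $(q,w)$ *unusual* if $\|P_w(q)-P(q)\|>\delta$. Put $\pi=\max_q\Pr[(q,W)\text{ is unusual}]$.

Let $\mathrm{TV}$ be the total variation distance between the conditional and unconditional laws of $Y$. A maximal coupling gives $\|P_w(q)-P(q)\|\le\delta/2+2D'\sqrt{\mathrm{TV}}$. By Pinsker's inequality, some query therefore has mutual information
$$I(W;Y)\ge2\pi\,(\delta/4D')^4.\tag{4}$$

Steps 3 and 4 prove the following claim: *if every query has mean height at most $\delta$, then*
$$\pi\,\big[1+(\bar s/\delta+1)(2H/\delta+1)G^d\big]\ge1.\tag{5}$$

*Step 3 (volumes).* Let $\mathcal P_k$ consist of $0$ and all $\lambda P(q)$ with $\lambda\in[0,1]$ and $q$ of level at most $k$. Write $P_\perp=P-\langle P,e\rangle e$. For $z\in e^\perp\subset\mathbb R^d$, define
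$$\psi(z,P)=\|z-P_\perp\|-\omega\langle P,e\rangle,\qquad F_k(z)=\min_{P\in\mathcal P_k}\psi(z,P).$$
Each $F_k$ is 1-Lipschitz, and $F_k(\lambda z)\le\lambda F_k(z)$ for $\lambda\in[0,1]$.

Let $S_k=\{z\in e^\perp:\|z\|\le R_k,\ F_k(z)\le1\}$. These sets increase with $k$. The set $S_0$ is the unit ball, and $S_M$ lies in the ball of radius $(1+\eta)^M$. Hence some $k<M$ has $\operatorname{vol}S_{k+1}\le(1+\eta)^{d-1}\operatorname{vol}S_k$. Fix this $k$, and let
$$U=\{z\in e^\perp:\|z\|\le R_{k+1},\ F_{k+1}(z)\le\rho+\eta\}.$$
Then $U\subseteq(\rho+\eta)S_{k+1}$, so $\operatorname{vol}U\le G^d\operatorname{vol}S_k$.

Draw $z$ uniformly from $S_k$, independently of $W$. Let $P=\lambda P(q)$ attain $F_k(z)$, with $q$ the first suitable query in a fixed order. (If $k=0$, then $\lambda=0$ and no $q$ is needed.) Consider the following bad events:

- $(q,W)$ is unusual;
- for some $s\in\{0,\delta,\dots,\bar s\}$, the point $z+sW$ lies in $U$ and its level-$(k+1)$ column contains a $q'$ with $(q',W)$ unusual.

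The first has probability at most $\pi$. For the second, fix $s$ and substitute $z'=z+sW$. The probability is at most
$$\frac1{\operatorname{vol}S_k}\int_U\Pr[\text{the column over }z'\text{ contains such a }q']\,dz'\le(2H/\delta+1)\,\pi\,G^d.$$
So if (5) fails, some pair $(z,w)$ with $\Pr[W=w]>0$ avoids all bad events. We show that this is impossible.

*Step 4 (sliding).* For such a pair, put $x=z-P_\perp$ and $h_0=\langle P,e\rangle$. We have $\|x\|-\omega h_0\le1$ and $h_0\le\delta$. Therefore
$$\|x\|\le2,\qquad h_0\ge-1/\omega,\qquad\rho\|x\|-\omega h_0\le\rho+O(\delta).\tag{6}$$

Suppose that $s$ is a grid value with $z+sw\in U$. Let $0\le s'\le\bar s+2B$ and $0\le h\le2B$, and set $y=z+sw+(h_0+s'+h)e$. The level-$(k+1)$ column over $z+sw$ contains a query $q'$ within $2\delta$ of $y$.

In every environment with $W=w$, the set $K^k$ contains $(1-t)\lambda p_q+t\theta$ for $t=s'/\langle\theta,e\rangle\in[0,1]$. By the choice of $\Lambda$, this point is within $O(\delta)$ of $\lambda p_q+s'(e+w)$. Thus
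$$\|y-p_{q'}\|\le C\|y-s'(e+w)-\lambda p_q\|+O(\delta).$$
Take $L^2$ norms given $W=w$ and apply (3). Neither $(q,w)$ nor $(q',w)$ is unusual, so we can pass to unconditional lifts at a cost of $O(\delta)$. With $P'=P(q')$, this gives
$$\|y-P'\|\le C\sqrt{\|x+(s-s')w\|^2+h^2}+O(\delta).\tag{7}$$

We now show by induction that $z+sw\in U$ for every grid value $s$. This holds for $s=0$. Assume it for some $s<\bar s$.

If $\|x+sw\|\le\rho\|x\|$, then $\psi(z+sw,P)\le\rho\|x\|-\omega h_0$. Otherwise, take $s'$ and $h$ from Lemma 3. By Cauchy–Schwarz, (7) and (2),
$$\begin{aligned}\psi(z+sw,P')&=\|(y-P')_\perp\|+\omega\langle y-P',e\rangle-\omega(h_0+s'+h)\\&\le\sqrt{1+\omega^2}\,\|y-P'\|-\omega(h_0+s'+h)\\&\le\rho\|x\|-\omega h_0+O(\delta).\end{aligned}$$
In both cases, (6) gives $F_{k+1}(z+sw)\le\rho+O(\delta)$. For small $\delta$, the Lipschitz property yields $F_{k+1}(z+(s+\delta)w)\le\rho+\eta$. This point also has norm at most $R_k+b\bar s=R_{k+1}$, which completes the induction.

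Finally, apply (7) with $s=s'=\bar s$ and $h=0$. By (6),
$$\langle P',e\rangle\ge\bar s-1/\omega-2C-O(\delta)>\delta.$$
This contradicts the bound on mean heights and proves (5).

*Step 5 (counting).* Until it succeeds, the strategy asks a query of mean height above $\delta$ if one exists. Otherwise it asks a query that maximizes $I(W;Y)$.

A query of the first kind succeeds with conditional probability at least $\delta/(2D')$. The expected number of these is thus at most $2D'/\delta$. By (4) and (5), a query of the second kind yields information $\Omega(G^{-d})$. By the chain rule and the entropy bound on $W$, the expected number of these is $O(dG^d)$. Neither bound depends on the horizon. By Markov's inequality, a horizon of twice their sum suffices. ∎

***Part C: Outer loop.*** Fix $0<\beta<\beta_1<1/\sqrt\kappa$. Let $\bar x$ and $\Phi$ be as in Algorithm 1, and put
$$R=\|\bar x-\theta^*\|,\qquad\Phi_{\min}=\frac{\beta_1^2\varepsilon^2}{1-\beta_1^2},\qquad\zeta_{\max}=\tfrac12(\kappa^{-1/2}-\beta_1)^2\varepsilon^2.$$

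**Lemma 5:** Suppose that $x_j\in K_j(\zeta_{\max})$ for all $j$. If $\Phi<\Phi_{\min}$, then $R<\varepsilon$. Otherwise, $\Phi\ge\beta_1^2(\Phi+R^2)$.

*Proof:* If $R<\varepsilon$, both statements are immediate. Let $R\ge\varepsilon$, $t=\Phi/(\Phi+R^2)$ and $y_j=(1-t)x_j+t\theta^*\in K_j(\zeta_{\max})$. Then
$$\frac1n\sum_j\|\bar x-y_j\|^2=(1-t)^2\Phi+t^2R^2=tR^2.$$
Smoothness and (1) give $\sqrt{2Q_j(\bar x)}\le\sqrt{2\zeta_{\max}}+\|\bar x-y_j\|$. By strong convexity and Minkowski's inequality,
$$R/\sqrt\kappa\le\sqrt{2Q(\bar x)}\le(\kappa^{-1/2}-\beta_1)\varepsilon+\sqrt t\,R.$$
Hence $t\ge\beta_1^2$, which also implies $\Phi\ge\Phi_{\min}$. ∎

*Some edge server can climb.* Initially $\|x_j\|\le C+1$, so $\Phi\le\Phi_0:=(C+1)^2$. No pass through the loop increases $\Phi$. Consider a pass that does not exit, and let $a_j=\bar x-x_j$. By Lemma 5,
$$\frac1n\sum_j\langle a_j,\theta^*-x_j\rangle=\Phi,\qquad\frac1n\sum_j\|\theta^*-x_j\|^2=\Phi+R^2\le\Phi/\beta_1^2.$$
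So all $\|a_j\|$ and $\|\theta^*-x_j\|$ are at most $D_1=\sqrt{n\Phi_0}/\beta_1$. By Cauchy–Schwarz, some $j$ satisfies
$$\langle a_j,\theta^*-x_j\rangle-\beta\|a_j\|\,\|\theta^*-x_j\|\ge(1-\beta/\beta_1)\Phi_{\min}=:c_1D_1.$$
For this $j$ and $e=a_j/\|a_j\|$, we get
$$\|a_j\|\ge c_1,\qquad\langle\theta^*-x_j,e\rangle\ge\max\{\beta\|\theta^*-x_j\|,\,c_1\}.\tag{8}$$

*Each success lowers $\Phi$.* Climb runs the strategy of Lemma 4 with origin $x_j$ and unit of length $\ell=\min\{1,c_1/\Lambda\}$. A successful answer $p$, for any $j$ with $\|a_j\|\ge c_1$, satisfies
$$\langle p-x_j,a_j\rangle\ge c_2:=c_1\ell\delta/2,\qquad\|p-x_j\|\le D'.$$
Moving the fraction $c_2/D'^2\le1$ of the way to $p$ lowers $\|x_j-\bar x\|^2$ by at least $c_2^2/D'^2$. Recomputing the mean can only lower $\Phi$ further. Hence at most $J_0=\lceil nD'^2\Phi_0/c_2^2\rceil$ passes contain a success. Set $J=6J_0$.

*Choice of levels.* None of these constants depends on which sublevel sets are used. We may therefore choose $\zeta_{JM+1}=\zeta_{\max}\ge\zeta_{JM}\ge\dots\ge\zeta_0$ from the top down by Lemma 2, with radius $D_1+D$ and tolerance $\ell\delta$.

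The initial projections land in $K_j(\zeta_1)$. Pass $i\in\{0,\dots,J-1\}$ uses the sets $K^k=K_j(\zeta_{iM+1+k})$, suitably translated and scaled, and answers the queries of Climb by Project. By convexity, $x_j\in K_j(\zeta_{iM+1})$ at the start of pass $i$. Thus Lemma 5 always applies, and by (8), Lemma 4 applies to at least one $j$.

*Conclusion:* Every pass that does not exit contains a success with conditional probability at least $1/2$. The expected number of such passes is at most $2J_0$. So PACE exits with probability at least $2/3$, and its output is then within $\varepsilon$ of $\theta^*$.

It uses $O(dG^d)$ rounds, with a constant independent of $d$. Letting $\eta\to0$ and $\beta\to1/\sqrt\kappa$ gives $\limsup T(d)^{1/d}\le\rho_*$.

## VI. Worst-Case Evaluation

### A. A Matching Attack on Reduce

*Costs:* Let $d\ge5$ and $\sin\varphi=1/\sqrt\kappa$. Choose unit vectors $e_1,\dots,e_n$ with sum zero in a fixed plane $E$. Draw $u$ uniformly from the unit sphere of $E^\perp$. Put
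$$z_j=e_j\tan\varphi,\qquad v_j=u\cos\varphi-e_j\sin\varphi,$$
$$Q_j(\theta)=\tfrac12\|\theta-z_j\|^2-\tfrac12\langle v_j,\theta-z_j\rangle^2.$$
This is half the squared distance to the line through $z_j$ and $u$, so every $Q_j$ is minimized at $\theta^*=u$. The Hessian of $Q$ is
$$I-\cos^2\varphi\;uu^\top-\frac{\sin^2\varphi}n\sum_je_je_j^\top.$$
Its smallest eigenvalue is $1/\kappa$, because $\kappa\ge2$. Assumptions 1–3 hold.

*Attack:* The adversary makes each line look like the single point $z_j$. Let $y=\theta^t-z_j$, so that $g=\nabla Q_j(\theta^t)=y-\langle v_j,y\rangle v_j$. Then
$$\|(1-\alpha^2)y-g\|^2-\alpha^2\|g\|^2=(1-\alpha^2)\big(\langle v_j,y\rangle^2-\alpha^2\|y\|^2\big).$$
Call $y\ne0$ *revealing* if $|\langle v_j,y\rangle|\ge\alpha\|y\|$. For all other $y$, Lemma 1 lets the adversary force $\hat g_j=(1-\alpha^2)y$, which does not depend on $u$. (For $y=0$, this is the true gradient.)

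*Result:* For a unit vector $w\in E^\perp$ and $\tau\in[0,1]$,
$$\Pr[\langle u,w\rangle^2\ge\tau]\le(1-\tau)^{(d-4)/2}.\tag{9}$$
Indeed, the right side is the exact tail of the squared projection of $u$ onto a plane in $E^\perp$, which has law $\mathrm{Beta}(1,(d-4)/2)$.

Fix $y$, and let $w$ be a unit vector along its component in $E^\perp$. Cauchy–Schwarz gives
$$\langle v_j,y\rangle^2\le\big(\cos^2\varphi\,\langle u,w\rangle^2+\sin^2\varphi\big)\|y\|^2.$$
A revealing $y$ therefore needs $\langle u,w\rangle^2\ge1-\rho_*^{-2}$. By (9), this has probability at most $\rho_*^{4-d}$.

Fix the coins of a $T$-round rule, and run it against the answers $(1-\alpha^2)(\theta^t-z_j)$. Its queries and output do not depend on $u$. The real run is identical unless one of these queries is revealing. Also by (9), a fixed output lies within $\varepsilon$ of $u$ with probability at most $\varepsilon^{d-4}$. Hence
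$$\Pr[\|\hat\theta-u\|\le\varepsilon]\le nT\rho_*^{4-d}+\varepsilon^{d-4}.\tag{10}$$
It follows that $T(d)\ge(2/3-\varepsilon^{d-4})\rho_*^{d-4}/n$. Together with Section V-C, this proves Theorem 1(b).

If $\alpha>1$, Lemma 1 lets the adversary force $\hat g_j=0$ in every round. The cloud then cannot distinguish the costs $\frac12\|\theta-u\|^2$ from $\frac12\|\theta+u\|^2$. This proves Theorem 1(c). ∎

### B. Arbitrary Filters Under Noise

**Proposition 2:** Keep Assumptions 1–3, with $n\ge2$, $\kappa\ge2$ and $d\ge5$. Let fault-free gradients be i.i.d. with mean $g=\nabla Q_j(\theta^t)$ and covariance at most $\sigma^2\|g\|^2I$. Allow the faulty set to change in every round. Suppose that $\alpha_0=\min\{\sigma\sqrt r/6,\,1/2\}$ exceeds $1/\sqrt\kappa$, and put $\rho_0^2=(1-1/\kappa)/(1-\alpha_0^2)$.

Then every $T$-round protocol, even one that reads all worker messages, has worst-case success probability at most
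$$nT\big(\rho_0^{4-d}+\exp(-f/6)\big)+\varepsilon^{d-4}.$$

*Proof:* Use the same costs. If $y=0$ or $|\langle v_j,y\rangle|\ge\alpha_0\|y\|$, all workers send $g$.

Otherwise, let $a=\sigma\|y\|/(2\sqrt r)$. Let $\mathsf M$ be the law that puts mass $1-r$ at $y$ and mass $r$ on the Gaussian $\mathcal N(y,a^2I)$. Let $\mathsf N$ be this Gaussian conditioned on $\langle X-y,v_j\rangle$ having the sign of $\langle y,v_j\rangle$, with either sign allowed if the latter is zero.

For $p\in[0,r/2]$, the measure $\mathsf P=(\mathsf M-p\mathsf N)/(1-p)$ is a probability law. Its mean is $g$ when
$$\frac p{1-p}\,a\sqrt{2/\pi}=|\langle v_j,y\rangle|.$$
Such a $p$ exists because $(r/2)a\sqrt{2/\pi}>\alpha_0\|y\|$. The covariance of $\mathsf P$ is at most $ra^2I/(1-p)$, and $ra^2/(1-p)\le\sigma^2\|y\|^2/3\le\sigma^2\|g\|^2$.

Fault-free workers sample from $\mathsf P$. Each position is made faulty independently with probability $p$, and faulty workers sample from $\mathsf N$. The messages are then i.i.d. from $\mathsf M$, which does not depend on $u$. By the Chernoff bound, more than $f$ positions are selected with probability at most $\exp(-f/6)$, and in that case the adversary abstains. The argument for (10), with these events added to the union bound, gives the claim. ∎

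This noise condition is weaker than the total-variance bound in [1]. Proposition 2 makes no claim under that stronger bound.

## VII. Conclusion

For smooth convex costs with a common minimizer, a strongly convex average and exact fault-free gradients, we determined what a cloud can achieve behind the Reduce filter. Summation converges linearly below $r=1/(2+\sqrt\kappa)$. From there to any $r<1/3$, the optimal randomized rule takes $\rho_*^{\,d}e^{o(d)}$ rounds. Three questions remain open: 1) whether deterministic rules attain the same exponent; 2) how large the $e^{o(d)}$ factor is, in particular at the threshold; and 3) what the exponent becomes when fault-free gradients are noisy.
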